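# Polynomial-Time Learning of Mixtures of Homogeneous Halfspaces in an Unknown Hemisphere Under Gaussian Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixtures of linear classifiers, also known as the random-coefficient binary choice model. An example is $(x,\operatorname{sgn}\langle w,x\rangle)$, where $x$ is standard Gaussian in $\mathbb R^d$ and $w$ is drawn afresh from an unknown distribution $\mu$. The classical condition for identifiability is that $\mu$ lies in a hemisphere. We prove that this condition, with margin $\gamma$, also suffices for efficient learning, even when the hemisphere is unknown. The conditional law of the label can be learned in time $\mathrm{poly}(d,1/\gamma,1/\epsilon)$ for arbitrary $\mu$. If $\mu$ has $k$ atoms, it can be recovered in Wasserstein distance in time $\mathrm{poly}(d,k,1/\gamma,1/\epsilon)$, however close the atoms are. Earlier algorithms needed super-polynomial time or non-degenerate components. The results extend from hemispheres to the positive sets of odd polynomials, and a statistical query lower bound shows that this extension is optimal up to a polynomial for every finite support of sub-exponential complexity.

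## 1 Introduction

A mixture of linear classifiers models a population whose members answer the same binary question by different linear rules. We allow each rule its own noise level. For a probability measure $\mu$ on the unit ball $\mathbb B\subset\mathbb R^d$, let $\mathcal D_\mu$ be the law of $(x,y)$, where
$$y=\operatorname{sgn}\big(\langle w,x\rangle+\sqrt{1-\|w\|^2}\,z\big)$$
and $x\sim\mathcal N(0,I_d)$, $z\sim\mathcal N(0,1)$, $w\sim\mu$ are independent. Write $f_\mu(x)=\mathbb E[y\mid x]$, and $f_w$ for a point mass. Measures on the sphere give mixtures of homogeneous halfspaces. Measures on the ball give all binary mixed probit models without intercept. They also give all such mixed logit models, because the logistic law is a scale mixture of Gaussians (Andrews and Mallows, 1974).

The obstacle to learning is cancellation: equal parts of $w$ and $-w$ produce a fair coin. In this work, we show that ruling out cancellation in the low-order moments makes two problems tractable: *learning choice probabilities* and *parameter recovery*.

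### 1.1 Learning Choice Probabilities

The standard way to exclude cancellation is to assume that $\langle u,w\rangle>0$ almost surely for some vector $u$. This *hemisphere condition* is the identifying assumption of Ichimura and Thompson (1998) and Gautier and Kitamura (2013). It says that there is some comparison on which the whole population agrees.

**Problem 1 (Learning Choice Probabilities).** Given $\epsilon\in(0,1)$ and i.i.d. examples from $\mathcal D_\mu$, output an efficiently evaluable $h:\mathbb R^d\to[-1,1]$ with $\mathbb E(h(x)-f_\mu(x))^2\le\epsilon^2$, with probability $9/10$.

Such an $h$ determines $\mathcal D_\mu$ to total variation distance $\epsilon/2$.

**Prior Work on Problem 1:** The harmonic series estimator of Gautier and Kitamura (2013) and the maximum likelihood algorithm of Gu and Koenker (2022) are designed for fixed dimension. Polynomial regression (Kalai et al., 2008) takes time $d^{\mathrm{poly}(1/\epsilon)}$. Without the hemisphere condition, Diakonikolas, Kane and Sun (2023) proved super-polynomial statistical query (SQ) lower bounds. The algorithms of Diakonikolas and Kane (2020, 2025) for positive combinations of an activation need non-vanishing even Hermite coefficients, and the sign function has none.

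These results leave open whether the condition that makes the model identifiable also makes it learnable in polynomial time. We show that it does, given an inverse-polynomial margin.

### 1.2 Parameter Recovery

When the population has finitely many types, one also wants to find them. Let $W_1$ denote the Wasserstein distance with Euclidean cost.

**Problem 2 (Parameter Recovery).** Let $\mu$ be supported on at most $k$ unit vectors. Given $k$, $\epsilon$ and i.i.d. examples from $\mathcal D_\mu$, output a distribution $\hat\mu$ on at most $k$ unit vectors with $W_1(\mu,\hat\mu)\le\epsilon$, with probability $9/10$.

**Prior Work on Problem 2:** Sun, Ioannidis and Montanari (2014) recover the span of the components. Sedghi, Janzamin and Anandkumar (2016) recover linearly independent components. Chen, De and Vijayaraghavan (2022) assume $\|w_i\pm w_j\|\ge\Delta$ and obtain time $\min\{d^{O(\log k/\Delta^2)},(d/\Delta)^{O(k)}\}$, up to factors polynomial in $1/\epsilon$ and the inverse weights. Diakonikolas, Kane and Sun (2023) asked for the complexity of learning these mixtures, and showed that this bound is qualitatively tight for the worst support. We determine the SQ complexity support by support.

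### 1.3 Our Results

**Theorem 3 (Learning in an Unknown Hemisphere).** Suppose that some unknown unit vector $u$ satisfies $\langle u,w\rangle\ge\gamma\|w\|$ for $\mu$-almost every $w$. Then Problem 1 can be solved in time $\mathrm{poly}(d,1/\gamma,1/\epsilon)$, and Problem 2 in time $\mathrm{poly}(d,k,1/\gamma,1/\epsilon)$.

For example, non-negative vectors have $\gamma=d^{-1/2}$. So every mixture of monotone homogeneous halfspaces, or of monotone logistic classifiers without intercept, can be learned in time $\mathrm{poly}(d/\epsilon)$. The number of components and their norms are unrestricted.

Theorem 3 is the degree-one case of a more general result. For odd $\ell$, put
$$\chi(w)=\ell^{-1/2}\Big(\sqrt{|\alpha|!/\alpha!}\;w^\alpha\Big)_{|\alpha|\le\ell,\ |\alpha|\text{ odd}},\qquad N_\ell=2^\ell\binom{d+\ell}{\ell}\le(2d+2)^\ell .$$
Up to an isometry, $\chi(w)=\ell^{-1/2}(w,w^{\otimes3},\dots,w^{\otimes\ell})$. Hence, on $\mathbb B$, the map $\chi$ is odd and $\ell$-Lipschitz, and $\|\chi\|\le1$.

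**Definition 4 (Certificate).** A unit vector $u$ is an $(\ell,\gamma,\epsilon)$-certificate for $\mu$, where $0<\gamma\le1$, if $\langle u,\chi(w)\rangle\ge0$ almost surely and $\int_{\langle u,\chi(w)\rangle<\gamma}\|w\|\,d\mu\le\epsilon$.

Our algorithms are given $\ell$ and $\gamma$, but not $u$.

**Theorem 5 (Learning Choice Probabilities).** If $\mu$ has an $(\ell,\gamma,\epsilon/4)$-certificate, then Problem 1 can be solved in time $\mathrm{poly}(N_\ell,1/\gamma,1/\epsilon)$.

**Theorem 6 (Parameter Recovery).** If $\mu$ has an $(\ell,\gamma,0)$-certificate, then Problem 2 can be solved in time $\mathrm{poly}(N_\ell,k,1/\gamma,1/\epsilon)$.

The vector $u$ of Theorem 3 is a $(1,\gamma\epsilon/4,\epsilon/4)$-certificate, and a $(1,\gamma,0)$-certificate when $\mu$ is on the sphere. So Theorem 3 follows. Under the bare hemisphere condition, Theorem 5 applies with $\gamma$ equal to the $\epsilon/4$-quantile of $\langle u,w\rangle$.

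Theorem 6 also contains the first bound of Chen et al. If $\|w_i+w_j\|\ge\Delta$ for all $i,j$, then $\sum_i\langle w_i,\cdot\rangle^\ell\ge1/2$ on the support for odd $\ell\ge2\Delta^{-2}\ln(2k)$. This gives a certificate with margin $1/(2k\sqrt\ell)$.

For a finite set $W$ of unit vectors, define
$$\gamma_\ell(W)=\operatorname{dist}(0,\operatorname{conv}\chi(W)),\qquad K(W)=\inf_{\ell\text{ odd}}N_\ell/\gamma_\ell(W).$$
Let $\mathcal M(W)$ be the class of all distributions supported on an orthogonal image of $W$.

**Theorem 7 (Optimality for Every Support).** Let $d\ge3$, $|W|=k$, $\Delta=\operatorname{dist}(W,-W)>0$ and $\epsilon\le\Delta^2/(2000k^2)$. For each of Problems 1 and 2 on $\mathcal M(W)$:

1. There is an SQ algorithm whose number of queries and inverse tolerance are $\mathrm{poly}(K(W),k,1/\epsilon)$.
2. Every SQ algorithm making $q$ queries of tolerance $\tau$ has $q/\tau^2\ge\frac13\min\{K(W),2^d\}^{1/24}$.

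In particular, the polynomial dependence on $1/\gamma$ in Theorem 3 is necessary for SQ algorithms (Section 4.3). Homogeneity is necessary as well.

**Theorem 8 (Hardness With Random Intercepts).** Under the sub-exponential Learning With Errors (LWE) assumption, no $\mathrm{poly}(d/\epsilon)$-time algorithm solves Problem 1 for mixtures of general halfspaces $\operatorname{sgn}(\langle w,x\rangle-b)$. This holds even if the unit vector $w$ takes only two values, both with first coordinate $1/\sqrt2$.

### 1.4 Our Techniques

A homogeneous halfspace keeps an inverse-polynomial correlation with arbitrarily fast oscillations along its normal. Huang and Juba (2026) prove this for sine and square waves and use it for hardness. We use the classical Hermite form of the same fact. It makes the odd moments of $\mu$ of *polynomial* degree measurable, provided that the test polynomial puts all but logarithmically much of its degree in one direction.

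We exploit this through a polynomial map that magnifies a small cap of the sphere. We compress the moments of the magnified measure into a small subspace and round that subspace to a list of directions. The magnification has only second-order error, so the new directions are more accurate than the centre of the cap. Repeating this locates all heavy parts of $\mu$.

Compression and pruning both need positivity, which odd moments lack. We therefore attach the vector $\chi(w)$ to every even test function and look only at norms. The certificate bounds these norms from below, and the algorithm never has to find it.

The compression adapts the iterated projections of Liu and Li (2022) and Diakonikolas and Kane (2025). Rounding by Gaussian contractions goes back to Barak, Kelner and Steurer (2015) and Ma, Shi and Steurer (2016). The duality between positive odd polynomials and moment-matching mixtures appears in the lower bound of Diakonikolas, Kane and Sun (2023).

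The closest algorithmic results are the recent polynomial-time learners for positive ReLU networks (Diakonikolas, Diakonikolas, Wang and Zarifis, 2026; Zheng, 2026), for networks with few negative weights (arXiv:2612.46329), and for mixed linear regression (Cao, Qi and Wang, 2027). The last of these also combines localization with compressed moments. In those models the even moments are observable. Here none are, and positivity is available only through an unknown polynomial.

## 2 Preliminaries

**Notations:** Tensors carry the Frobenius norm, and $\|f\|_p$ is the Gaussian $L^p$ norm. We write $\sin(w,w')$ for the sine of the angle between the lines through $w$ and $w'$. This is a metric on lines, and for unit vectors $\sin(w,w')\le\min_\pm\|w\pm w'\|\le\sqrt2\sin(w,w')$. Once a unit vector $v$ is fixed, $x_\perp=x-\langle v,x\rangle v$. The reflection of $\mu$ through the origin is $\bar\mu$, and $\operatorname{clip}$ is the projection onto $[-1,1]$.

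**Computation:** We count real arithmetic operations, with Gaussian sampling and singular value decomposition as primitives. Examples are used only to estimate expectations of functions with a known second-moment bound $V$. Median of means achieves accuracy $\eta$ and failure probability $\beta$ with $O((1+V/\eta^2)\log(1/\beta))$ fresh examples.

An SQ algorithm (Kearns, 1998) receives expectations of $[-1,1]$-valued functions up to an adversarial error, called the tolerance. By truncation, each of our estimates can be made with one query of inverse tolerance $\mathrm{poly}(V,1/\eta)$.

The estimates, and the calls to Lemma 14 below, are polynomially many and have cost logarithmic in $1/\beta$. We choose $\beta$ so that all succeed with probability $0.99$, and argue on that event. An algorithm aborts if it exceeds its time bound.

**Polynomials:** A *form* is a real homogeneous polynomial. Its norm $\|P\|$ is that of its symmetric coefficient tensor. Thus monomials are orthogonal and $\|x^\alpha\|^2=\alpha!/|\alpha|!$. The next two facts are standard.

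**Fact 9.** If $P(x)=\langle S,x^{\otimes n}\rangle$ for any tensor $S$, then $\|P\|\le\|S\|$. Hence $\|PQ\|\le\|P\|\|Q\|$. Also $\langle P,\langle w,\cdot\rangle^n\rangle=P(w)$. If $P(x)=\sum_j\langle v,x\rangle^{n-j}P_j(x_\perp)$ with $P_j$ a form of degree $j$ on $v^\perp$, then $\|P\|^2=\sum_j\|P_j\|^2/\binom nj$.

For a form $P$ of degree $n$, let $H[P](x)=\mathbb E_{z\sim\mathcal N(0,I)}P(x+iz)/\sqrt{n!}$. This map sends $x^\alpha$ to the Hermite polynomial $\mathrm{He}_\alpha(x)/\sqrt{n!}$. It is an isometry into $L^2$, and different degrees have orthogonal images.

**Fact 10 (Hermite Expansion of a Halfspace).** For $w\in\mathbb B$,
$$f_w=\sum_{n\text{ odd}}\lambda_nH[\langle w,\cdot\rangle^n],\qquad\lambda_n^2=\frac{2}{\pi n\,2^{n-1}}\binom{n-1}{(n-1)/2}.$$
In particular $\sum\lambda_n^2=1$, $\ 1/(4n^2)\le\lambda_n^2\le n^{-3/2}$, and $\|f_w\|_2\le\|w\|$.

The case $\|w\|<1$ follows from the unit case in dimension $d+1$ by averaging over the last coordinate.

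An *$(n,s)$-form* is a polynomial $P(x)=\langle v,x\rangle^{n-s}Q(x)$, where $v$ is a given unit vector and $Q$ is a form of degree $s$ given by an arithmetic circuit.

**Lemma 11 (Moments of High Degree).** For an $(n,s)$-form $P$, there is a real polynomial $\hat H(x,z)$ such that, for independent standard Gaussians $x,z$,
$$\mathbb E_z\hat H(x,z)=H[P](x),\qquad\mathbb E\hat H^2\le2^s\|P\|^2 .$$
It can be evaluated in time polynomial in $n$, $d$ and the circuit size. If $n$ is odd and $\|P\|\le1$, then $\int P\,d\mu$ can be estimated to accuracy $\eta$ in time polynomial in these quantities, $2^s$ and $1/\eta$.

*Proof.* Decompose $P$ as in Fact 9. Only $j\le s$ occur, and the $P_j$ can be evaluated by interpolating $a\mapsto Q(av+x_\perp)$. Let $\hat H$ be the real part of
$$\frac1{\sqrt{n!}}\sum_{j\le s}\mathrm{He}_{n-j}(\langle v,x\rangle)\,P_j(x_\perp+iz_\perp).$$
Its mean over $z$ is $H[P]$. The summands are orthogonal. Monomials in independent complex Gaussians are also orthogonal, which gives $\mathbb E|P_j(x_\perp+iz_\perp)|^2=2^jj!\|P_j\|^2$. So $\mathbb E\hat H^2\le\sum_j2^j\|P_j\|^2/\binom nj\le2^s\|P\|^2$. By Facts 9 and 10, $y\hat H/\lambda_n$ has mean $\int P\,d\mu$ and second moment at most $4n^22^s$. ∎

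## 3 Covering the Heavy Directions at Every Scale

This section proves the proposition on which both algorithms rest. Fix a certificate $u$ of degree $\ell$ and margin $\gamma$, and let $\nu$ be the restriction of $\mu$ to $\{\langle u,\chi\rangle\ge\gamma\}$. For every bounded $\varphi\ge0$,
$$\gamma\int\varphi\,d\nu\le\int\varphi\,\langle u,\chi\rangle\,d\mu\le\Big\|\int\varphi\,\chi\,d\mu\Big\|.\tag{1}$$

Let $\tau\in(0,1)$ and $c=10^{-5}$. Let $m$ be the least positive even integer such that
$$\kappa:=e^{-c^2m}\le\frac{\gamma\tau}{12m}.$$
Then $m=O(\log(2/(\gamma\tau)))$, so $2^{O(m)}=\mathrm{poly}(1/\gamma,1/\tau)$. The *heavy set* at scale $r$ is
$$\mathcal H_r=\Big\{w\in\mathbb B:\int\langle w,w'\rangle^{mr}d\nu(w')\ge\tau\Big\}.$$
These sets shrink as $r$ grows.

**Proposition 12 (Small Covers of the Heavy Sets).** Let $R\ge2$ be a power of two. In time $\mathrm{poly}(N_\ell,R,1/\gamma,1/\tau)$, one can compute sets of unit vectors $V_2,V_4,\dots,V_R$ such that:

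1. every $w\in\mathcal H_r$ has $\sin^2(w,v)\le c/r$ for some $v\in V_r$;
2. $|V_r|\le2\kappa^{-1404}$;
3. $|V_r|\le k$ if $\mu$ is supported on $k$ points.

For a unit vector $v$ and an integer $r\ge1$, define the *magnification*
$$\zeta(w)=\langle v,w\rangle^{r-1}Aw,\qquad A=vv^\top+\sqrt r\,(I-vv^\top).$$
Let $J:\mathbb R^d\to(\mathbb R^d)^{\otimes r}$ be the isometry with $Jv=v^{\otimes r}$ and $Je=r^{-1/2}\sum_{i=1}^rv^{\otimes(i-1)}\otimes e\otimes v^{\otimes(r-i)}$ for $e\perp v$. Then $\zeta(w)=J^\top w^{\otimes r}$. Consequently $\zeta$ maps $\mathbb B$ into $\mathbb B$, and the form $\langle S,\zeta(\cdot)^{\otimes j}\rangle$ has norm at most $\|S\|$. For unit $w$, the binomial expansion gives
$$\|(I-JJ^\top)w^{\otimes r}\|^2=\Pr\{\mathrm{Bin}(r,\sin^2(w,v))\ge2\}\le\binom r2\sin^4(w,v).\tag{2}$$
For $r=1$, the map $\zeta$ is the identity.

We use two subroutines, which are proved in Appendix A. In both, $m$ may be any integer in the stated range.

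**Lemma 13 (Compression).** Given $v$, $r$, $m\ge1$ and $\eta\in(0,1)$, one can compute in time $\mathrm{poly}(N_\ell,r,2^m,1/\gamma,1/\eta)$ orthonormal tensors $S_1,\dots,S_p\in(\mathbb R^d)^{\otimes m}$ with $p\le3m/(\gamma\eta^2)$, such that
$$\operatorname{dist}\Big(\int\rho\,\zeta^{\otimes m}d\nu,\ \operatorname{span}\{S_i\}\Big)\le\eta\quad\text{for every measurable }\rho:\mathbb B\to[-1,1].$$
Each $S_i$ is given by a circuit for $(g_1,\dots,g_m)\mapsto\langle S_i,g_1\otimes\dots\otimes g_m\rangle$.

**Lemma 14 (Rounding).** Let $0<\delta\le1/10$, and let $P$ be a form of degree $m\ge2$ with $\|P\|\le1$. Using $2^{O(m)}\mathrm{poly}(d)\log(1/(\delta\beta))$ operations and evaluations of $P$, one can compute a list of unit vectors with the following property, with probability $1-\beta$. Every unit $t$ with $|P(t)|\ge e^{-\delta^2m}$ has $\sin(t,g)\le5\delta$ for some $g$ in the list.

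*Proof of Proposition 12.* Let $V_1$ consist of any one unit vector. We obtain $V_{2r}$ from $V_r$ in three steps.

- **Propose.** For each $v\in V_r$, run Lemma 13 with $\eta=\kappa^4/2$. Run Lemma 14 with $\delta=3c$ on each form $\langle S_i,x^{\otimes m}\rangle$. Each output $g$ gives a candidate $v'=A^{-1}g/\|A^{-1}g\|$.
- **Test.** Estimate $G(v')=\|\int\langle v',w\rangle^{mr}\chi(w)\,d\mu\|$ to accuracy $\kappa^{701}/4$, applying Lemma 11 to each coordinate. Keep $v'$ if the estimate is at least $3\kappa^{701}/4$.
- **Prune.** Let $V_{2r}$ be a maximal set of kept candidates with pairwise $\sin^2>c/(8r)$.

We prove the first claim by induction. Take $w\in\mathcal H_{2r}\subseteq\mathcal H_r$. Normalizing $w$ keeps it heavy, so assume $\|w\|=1$. Let $v\in V_r$ cover $w$, or be the only element if $r=1$. Put
$$E=\{w'\in\mathbb B:|\langle w,w'\rangle|^r\ge1-c^2\}.$$
Heaviness gives $\tau\le\nu(E)+\kappa$. So $\nu(E)\ge\tau/2$ and $\gamma\nu(E)\ge\kappa$.

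**Some candidate is close to $w$.** Let $w'\in E$, with its sign changed if necessary so that $\langle w,w'\rangle>0$. Then $\|w^{\otimes r}-w'^{\otimes r}\|\le\sqrt2c$. By (2), the components of $w^{\otimes r}$ and $w'^{\otimes r}$ orthogonal to the range of $J$ have norms at most $c/\sqrt2$ and $3c/\sqrt2$. Hence
$$\langle\zeta(w),\zeta(w')\rangle\ge1-c^2-\tfrac32c^2\ge e^{-3c^2}.$$
Let $t=\zeta(w)/\|\zeta(w)\|$. As $m$ is even and $\|\zeta(w)\|\le1$,
$$\Big\langle t^{\otimes m},\int\zeta^{\otimes m}d\nu\Big\rangle\ge\nu(E)\kappa^3\ge\kappa^4 .$$
The integral has norm at most $1$ and lies within $\kappa^4/2$ of the span of the $S_i$. So the projection of $t^{\otimes m}$ onto that span has norm at least $\kappa^4/2$. Since $p\le12m/(\gamma\kappa^8)\le\kappa^{-9}$, some $i$ satisfies
$$|\langle S_i,t^{\otimes m}\rangle|\ge\kappa^{8.5}/2\ge\kappa^9=e^{-(3c)^2m}.$$
Lemma 14 therefore returns a $g$ with $\sin(t,g)\le15c$. We claim that its candidate satisfies
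$$\sin(w,v')\le25c/\sqrt r.\tag{3}$$

This is immediate for $r=1$. For $r\ge2$, use the coordinates $\pi(x)=x_\perp/\langle v,x\rangle$, which depend only on the line through $x$. They satisfy $\pi(Ax)=\sqrt r\,\pi(x)$ and $\sin(x,x')\le\|\pi(x)-\pi(x')\|$. We have $\|\pi(t)\|^2=r\|\pi(w)\|^2\le2c$. Choose signs so that $\langle t,v\rangle\ge0.99$ and $\|t-g\|\le22c$. Then
$$\|\pi(g)-\pi(t)\|=\frac{\|(g-t)_\perp-\langle g-t,v\rangle\pi(t)\|}{\langle g,v\rangle}\le25c .$$
Dividing by $\sqrt r$ gives (3).

**This candidate is kept.** Take $w'\in E$, and choose the signs of $v'$ and $w'$ so that both correlate positively with $w$. Write $X=v'^{\otimes r}$, $Y=w^{\otimes r}$ and $Z=w'^{\otimes r}$. By (3), $\langle X,Y\rangle\ge1-625c^2$ and $\|X-Y\|\le25\sqrt2c$. Therefore
$$\langle X,Z\rangle=\langle X,Y\rangle+\langle Y,Z\rangle-1+\langle X-Y,Z-Y\rangle\ge1-676c^2\ge e^{-700c^2}.$$
By (1), $G(v')\ge\gamma\nu(E)\kappa^{700}\ge\kappa^{701}$, so $v'$ is kept. By maximality, some element of $V_{2r}$ is within sine distance $25c/\sqrt r+\sqrt{c/(8r)}\le\sqrt{c/(2r)}$ of $w$. This proves the first claim.

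**The list stays short.** Every kept candidate has $G\ge\kappa^{701}/2\ge\kappa^{702}$. We have $G(v)=\|M^\top v^{\otimes mr}\|$ for the matrix $M=\int w^{\otimes mr}\chi(w)^\top d\mu$, whose Frobenius norm is at most $1$. Distinct $v,v'\in V_{2r}$ satisfy $\langle v,v'\rangle^{mr}\le e^{-cm/16}=\kappa^{6250}$. Bounding the operator norm of the Gram matrix of the $v^{\otimes mr}$ by its largest row sum, we get
$$|V_{2r}|\,\kappa^{1404}\le\sum_{v\in V_{2r}}G(v)^2\le1+|V_{2r}|\,\kappa^{6250}.$$
This proves the second claim.

If $\mu$ has $k$ atoms, then $G(v)\ge\kappa^{702}$ forces $\langle v,w_i\rangle^{mr}\ge\kappa^{702}$ for some atom $w_i$. Thus $\sin^2(v,w_i)\le1404c^2/r$. Since $4\cdot1404c^2<c/8$, no two elements of $V_{2r}$ share an atom. This proves the third claim.

Finally, there are $\log_2R$ rounds. The second claim bounds the cost of each by the stated polynomial. ∎

## 4 Learning Mixtures of Halfspaces Under Gaussian Marginals

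Both algorithms have two steps.

**Covering:** Proposition 12 yields a dictionary of polynomial size that approximates $f_\mu$.

**Fitting:** A convex program finds the coefficients.

We then turn to the two lower bounds.

### 4.1 Learning Choice Probabilities

A continuous $\mu$ may have no heavy direction at the finest scale. We therefore treat each Hermite degree at its own scale. Let $T_n(x)=\int\langle w,x\rangle^nd\nu(w)$.

**Lemma 15 (A Dictionary for Each Degree).** For odd $n$, one can compute in time $\mathrm{poly}(N_\ell,n,1/\gamma,1/\tau)$ a list of $(n,s)$-forms $P_i$ with $s\le2m$ and $\|P_i\|\le e^m$, such that $\|T_n-\sum_ib_iP_i\|\le3\sqrt\tau$ for some $b_i\in[-1,1]$.

*Proof.* If $n<2m$, apply Lemma 13 with $r=1$, order $n$ and $\eta=\sqrt\tau$, and take $P_i=\langle S_i,x^{\otimes n}\rangle$.

Otherwise, let $r\ge2$ be the power of two with $mr\le n<2mr$. The light directions contribute little:
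$$\Big\|\int_{\mathbb B\setminus\mathcal H_r}\langle w,\cdot\rangle^nd\nu\Big\|^2\le\int_{\mathbb B\setminus\mathcal H_r}\int\langle w,w'\rangle^{mr}d\nu(w')\,d\nu(w)\le\tau .$$

Partition $\mathcal H_r$ into cells $C_v$ by assigning each point to the first $v\in V_r$ that covers it. For each $v$, define a linear map from tensors of order $m$ to $(n,m)$-forms by
$$(\Lambda_vS)(x)=\sum_{j=0}^m\binom nj r^{-j/2}\langle v,x\rangle^{n-j}\big\langle S,\,v^{\otimes(m-j)}\otimes x_\perp^{\otimes j}\big\rangle .$$
By Fact 9, $\|\Lambda_vS\|^2\le\|S\|^2\sum_j\binom njr^{-j}\le e^{2m}\|S\|^2$.

Let $w\in C_v$ and $a=\langle v,w\rangle$. Substituting the definition of $\zeta$ gives
$$a^{n-mr}\Lambda_v\big(\zeta(w)^{\otimes m}\big)(x)=\sum_{j=0}^m\binom nj\big(a\langle v,x\rangle\big)^{n-j}\langle w_\perp,x\rangle^j .$$
This is a truncation of the binomial expansion of $\langle w,x\rangle^n$. By Fact 9, the omitted terms have squared norm at most
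$$\Pr\{\mathrm{Bin}(n,c/r)>m\}\le\binom nm(c/r)^m\le(2ec)^m\le\tau .$$
Hence $T_n$ is within $2\sqrt\tau$ of $\sum_v\Lambda_v\int\rho_v\zeta^{\otimes m}d\nu$, where $\rho_v=a^{n-mr}\mathbf 1_{C_v}$.

For each $v$, run Lemma 13 with $\eta=\sqrt\tau e^{-m}/|V_r|$, and output the forms $\Lambda_vS_i$. Replacing each integral by its projection costs $\sqrt\tau$ in total. The coefficients lie in $[-1,1]$ because each integral has norm at most $1$. ∎

*Proof of Theorem 5.* Take $\tau=\epsilon^2/288$ and $n_0=\lceil64^2/\epsilon^4\rceil$. Let $P_1,\dots,P_D$ be the forms given by Lemma 15 for all odd $n\le n_0$.

The function $f_\nu=\int f_w\,d\nu$ equals $\sum_n\lambda_nH[T_n]$, and $\|T_n\|\le1$. So some combination of the $H[P_i]$, with coefficients in $[-1,1]$, has squared distance at most $9\tau+2/\sqrt{n_0}\le\epsilon^2/16$ from $f_\nu$. Definition 4 and Fact 10 give $\|f_\mu-f_\nu\|_2\le\epsilon/4$.

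To obtain evaluable features, draw Gaussians $z_1,\dots,z_L$ once, and set $\phi_i(x)=\frac1L\sum_j\hat H_i(x,z_j)$ with $\hat H_i$ from Lemma 11. Then $\mathbb E\|\phi_i-H[P_i]\|_2^2\le(2e)^{2m}/L$. For polynomially large $L$, Markov's inequality gives $\sum_i\|\phi_i-H[P_i]\|_2\le\epsilon/4$ with probability $0.99$. Writing $g_b=\sum_ib_i\phi_i$, we conclude that $\|g_b-f_\mu\|_2\le3\epsilon/4$ for some $b\in[-1,1]^D$.

The features can have very large fourth moments, so we fit with a Lipschitz loss. Let $\Psi'=\operatorname{clip}$ and $\mathcal L(g)=\mathbb E[\Psi(g(x))-yg(x)]$. Since $\Psi'(f_\mu)=f_\mu$, the difference $\mathcal L(g)-\mathcal L(f_\mu)$ is the expected Bregman divergence of $\Psi$. As $\Psi$ is convex and $1$-smooth,
$$\tfrac12\|\operatorname{clip}(g)-f_\mu\|_2^2\le\mathcal L(g)-\mathcal L(f_\mu)\le\tfrac12\|g-f_\mu\|_2^2 .$$

The map $b\mapsto\mathcal L(g_b)$ is convex. Its partial derivatives are the means of $(\operatorname{clip}(g_b)-y)\phi_i$, whose second moments are at most $4(e^m+1)^2$. Projected gradient descent with estimated gradients therefore finds an $\epsilon^2/8$-minimizer $\hat b$ over the cube in polynomial time. The hypothesis $h=\operatorname{clip}(g_{\hat b})$ satisfies $\|h-f_\mu\|_2^2\le9\epsilon^2/16+\epsilon^2/4<\epsilon^2$. ∎

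### 4.2 Parameter Recovery

We need to pass from functions to parameters. The next lemma is proved in Appendix B.

**Lemma 16 (Stability).** Let $\mu,\mu'$ be distributions on a set $X=-X$ of $s$ unit vectors, with $\operatorname{dist}(\operatorname{supp}\mu,-\operatorname{supp}\mu)\ge\Delta>0$. Then $W_1(\mu,\mu')\le64\pi s^2\Delta^{-1}\|f_\mu-f_{\mu'}\|_1$.

*Proof of Theorem 6.* Here $\nu=\mu$. Any atoms $w,w'$ satisfy $2\gamma\le\langle u,\chi(w)-\chi(-w')\rangle\le\ell\|w+w'\|$. So Lemma 16 applies with $\Delta=2\gamma/\ell$.

Let $\epsilon_0$ be a small constant multiple of $\epsilon\Delta^2/k^2$. Run Proposition 12 with $\tau=\epsilon_0/k$ and $R$ the least power of two above $\epsilon_0^{-4}$. Put $V=V_R$, so that $|V|\le k$.

Every atom of weight at least $\tau$ belongs to $\mathcal H_R$, and hence lies within $\epsilon_0^2$ of $\pm V$. The other atoms weigh at most $\epsilon_0$ in total. For unit vectors, $\|f_w-f_v\|_2^2\le2\|w-v\|$. Thus some mixture on $\pm V$ is within $4\epsilon_0$ of $f_\mu$ in $L^2$.

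Minimize the convex quadratic $\mathbb E(f_{\mu'}(x)-y)^2$ over distributions $\mu'$ on $\pm V$, to accuracy $9\epsilon_0^2$. The result has $\|f_{\mu'}-f_\mu\|_2\le5\epsilon_0$. Lemma 16 with $s\le4k$ gives $\omega:=W_1(\mu,\mu')=O(k^2\epsilon_0/\Delta)$.

For each $v\in V$, one of $\pm v$ is at distance at least $\Delta/2$ from $\operatorname{supp}\mu$. Hence $\sum_v\min\{\mu'(v),\mu'(-v)\}\le2\omega/\Delta$. Move the weight of the lighter point of each pair to the heavier one. The resulting $\hat\mu$ has at most $k$ atoms, and $W_1(\mu,\hat\mu)\le\omega(1+4/\Delta)\le\epsilon$. ∎

### 4.3 Optimality for Every Support

The lower bound uses the standard second-moment argument over a random rotation. See Joshi et al. (2025) for harmonic SQ bounds of this kind for single-index models.

*Proof of Theorem 7.* If $\gamma_\ell(W)>0$, normalize the point of $\operatorname{conv}\chi(W)$ nearest the origin. This is an $(\ell,\gamma_\ell(W),0)$-certificate for every distribution on $W$. Since $\gamma_\ell$ is orthogonally invariant, the first part follows from Theorems 5 and 6.

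For the second part, let $K=\min\{K(W),2^d\}$, and let $\ell$ be the largest odd integer with $N_\ell\le K^{1/4}$. Choose $\mu$ on $W$ with $\|\int\chi\,d\mu\|=\gamma_\ell(W)\le N_\ell/K$. If no such $\ell$ exists, put $\ell=-1$ and take any $\mu$ on $W$.

View $f_\mu$ as a function on the sphere with its uniform probability measure. Let $f_j$ be its component in the spherical harmonics of degree $j$, a space of dimension $D_j$. Only odd $j$ occur. We claim that
$$\|f_j\|_2^2/D_j\le K^{-1/24}\quad\text{for all odd }j.\tag{4}$$

**For $j\le\ell$,** let $Y$ be a harmonic form of degree $j$ with unit $L^2$ norm on the sphere. Harmonicity gives $H[Y]=Y/\sqrt{j!}$, so $\|Y\|^2=\mathbb E\|x\|^{2j}/j!\le N_j$. By the Funk–Hecke formula, $\langle f_\mu,Y\rangle=\beta_j\int Y\,d\mu$ with $|\beta_j|\le1$. Therefore
$$\|f_j\|_2^2\le N_j\Big\|\int w^{\otimes j}d\mu\Big\|^2\le N_\ell\,\ell\,\gamma_\ell(W)^2\le N_\ell^4/K^2\le1/K .$$

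**For $j>\ell$,** we have $D_j\ge\binom{d+j-2}{j}\ge j+1$, and so $\binom{d+j}j\le(j+1)^2D_j\le D_j^3$. Also $\binom{d+j}j\ge2^{\min\{d,j\}}$, which gives $\binom{d+j}j\ge\min\{\sqrt{N_j},2^d\}\ge K^{1/8}$. As $\|f_j\|_2\le1$, this proves (4).

Write a query as $\psi_0(x)+y\psi_1(x)$ with $|\psi_1|\le1$. Let $O$ be a Haar-random orthogonal matrix. Under $\mathcal D_{O\mu}$, the expectation of the query differs from $\mathbb E\psi_0$ by $\mathbb E[\psi_1f_{O\mu}]$. We may average $\psi_1$ over $\|x\|$, and then Schur orthogonality and (4) give
$$\mathbb E_O\big(\mathbb E[\psi_1f_{O\mu}]\big)^2=\sum_j\|\psi_{1,j}\|_2^2\,\|f_j\|_2^2/D_j\le K^{-1/24}.$$

Let the oracle answer $\mathbb E\psi_0$ whenever this is allowed. Except with probability $qK^{-1/24}/\tau^2$, it does so throughout, for both $O\mu$ and $O\bar\mu$. The algorithm then returns the same output on both instances.

No output is correct for both. Indeed, $W_1(\mu,\bar\mu)\ge\Delta>2\epsilon$, and Lemma 16 gives $\|f_\mu-f_{\bar\mu}\|_2\ge\Delta^2/(256\pi k^2)>2\epsilon$. So the average success probability is at most $\frac12+\frac12qK^{-1/24}/\tau^2$. Even success probability $2/3$ forces $q/\tau^2\ge K^{1/24}/3$. ∎

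To see that the margin matters, take an odd $k\in\{d,d+1\}$ and $2^{-d}\le\gamma\le1/2$. Lift a regular $k$-gon on a great circle to height $\gamma$ on the sphere, and call the result $W$. It lies in a hemisphere with margin $\gamma$ and has $\Delta=\Omega(1/d)$.

Before lifting, the odd moments of degree below $k$ of the uniform measure vanish. Lifting moves each point by at most $2\gamma$, so $\gamma_\ell(W)\le2\ell\gamma$ for $\ell<k$. For $\ell\ge k$ we have $N_\ell\ge2^d$. Hence $K(W)\ge1/\gamma$, and SQ algorithms need $q/\tau^2\ge\gamma^{-1/24}/3$ at accuracy $1/\mathrm{poly}(d)$.

### 4.4 Hardness With Random Intercepts

**Lemma 17 (Special Case of Proposition 2.4 of Diakonikolas, Kane and Ren, 2023).** Under the sub-exponential LWE assumption of that paper, there is $T=\Theta(d^{-1/4}/\sqrt{\log d})$ for which no polynomial-time algorithm distinguishes the following sources of pairs $(x,y')$, with $x\sim\mathcal N(0,I_d)$, with constant advantage:

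- **Alternative:** $y'=\langle s,x\rangle+z\bmod T$, where $s$ is a fixed uniformly random unit vector and $z\sim\mathcal N(0,d^{-2})$.
- **Null:** $y'$ is uniform on $[0,T)$ and independent of $x$.

We turn $y'$ into a periodic label, as in Song, Zadik and Bruna (2021), Diakonikolas, Kane and Ren (2023) and Huang and Juba (2026).

*Proof of Theorem 8.* Let $L\in[d,d+1]$ be a multiple of $T$. Given $(x,y')$, draw a new first coordinate $x_0\sim\mathcal N(0,1)$ and a label $y\in\{\pm1\}$ with mean
$$\operatorname{clip}\Big(\tfrac1L\big(x_0+\tfrac T{4\pi}\sin(2\pi(x_0+y')/T)\big)\Big).$$
Put $t_\pm=x_0\pm\langle s,x\rangle$, with $s$ arbitrary in the null case. For $|x_0|\le L-1$,
$$\mathbb E[y\mid x_0,x]=\tfrac1L\big(x_0+\tfrac{aT}{4\pi}\sin(2\pi t_+/T)\big).\tag{5}$$
Here $a=e^{-2\pi^2/(dT)^2}=1-o(1)$ under the alternative, and $a=0$ under the null.

Consider the equal mixture of $\operatorname{sgn}(t_+-b_+)$ and $\operatorname{sgn}(t_--b_-)$. Let $b_-$ be uniform on $[-L,L]$, and let $b_+$ have density $(1+a\cos(2\pi b/T))/(2L)$ there. This mixture has conditional mean (5) whenever $|t_\pm|\le L$. So in both cases each example is within total variation $e^{-\Omega(d^2)}$ of a mixture of the stated kind.

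The $L^2$ distance of this mixture's conditional mean from $x_0/L$ is $\Omega(T/L)$ under the alternative, and $e^{-\Omega(d^2)}$ under the null. Run the learner with $\epsilon$ a small multiple of $T/L$, and estimate $\|h-x_0/L\|_2$ by sampling. This distinguishes the two cases, contradicting Lemma 17. ∎

## 5 Future Work

The degree of our polynomial running time is very large, and we have not tried to reduce it. A practical algorithm for the hemisphere case would be valuable. For continuous $\mu$, our hypothesis is a clipped polynomial, and we do not know whether a mixture of halfspaces can be found in the same time. Finally, Lemma 11 relies on Gaussian inputs. It is open whether a hemisphere suffices under log-concave marginals.

## References

- D. Andrews and C. Mallows. Scale mixtures of normal distributions. *JRSS B*, 1974.
- B. Barak, J. Kelner and D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*, 2015.
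- Y. Cao, H. Qi and H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967, 2027.
- A. Chen, A. De and A. Vijayaraghavan. Algorithms for learning a mixture of linear classifiers. *ALT*, 2022.
- I. Diakonikolas, J. Diakonikolas, P. Wang and N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.
- I. Diakonikolas and D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*, 2020.
- I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. *FOCS*, 2025.
- I. Diakonikolas, D. Kane and L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *ICML*, 2023.
- I. Diakonikolas, D. Kane and Y. Sun. SQ lower bounds for learning mixtures of linear classifiers. arXiv:2310.11876, 2023.
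- N. Doss, Y. Wu, P. Yang and H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 2023.
- E. Gautier and Y. Kitamura. Nonparametric estimation in random coefficients binary choice models. *Econometrica*, 2013.
- J. Gu and R. Koenker. Nonparametric maximum likelihood methods for binary response models with random coefficients. *JASA*, 2022.
- J. Huang and B. Juba. Near-optimal cryptographic hardness of learning with homogeneous halfspaces under Gaussian marginals. arXiv:2604.26446, 2026.
- H. Ichimura and T. S. Thompson. Maximum likelihood estimation of a binary choice model with random coefficients of unknown distribution. *Journal of Econometrics*, 1998.
- N. Joshi, H. Koubbi, T. Misiakiewicz and N. Srebro. Learning single-index models via harmonic decomposition. 2025.
- A. Kalai, A. Klivans, Y. Mansour and R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 2008.
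- M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- *Learning ReLU networks with few negative output weights in polynomial time.* arXiv:2612.46329, 2027.
- A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.
- T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.
- H. Sedghi, M. Janzamin and A. Anandkumar. Provable tensor methods for learning mixtures of generalized linear models. *AISTATS*, 2016.
- M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.
- Y. Sun, S. Ioannidis and A. Montanari. Learning mixtures of linear classifiers. *ICML*, 2014.
- Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.

## Appendix A. Omitted Proofs of Section 3

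*Proof of Lemma 13.* Let $\theta=\gamma\eta^2/(3m)$. We build subspaces $U_j\subseteq U_{j-1}\otimes\mathbb R^d$, starting from $U_0=\mathbb R$. We store an orthonormal basis of $U_j$ by its coordinates in the product basis of $U_{j-1}\otimes\mathbb R^d$. Contracting it with $j$ vectors then takes $j$ matrix–vector products.

At step $j$, let $\xi(w)$ be the coordinate vector of the projection of $\zeta(w)^{\otimes j}$ onto $U_{j-1}\otimes\mathbb R^d$. Consider the matrix
$$B=\int\xi\,(\xi\otimes\chi)^\top d\mu .$$
Each entry is the integral of a $(2jr+|\alpha|,\,2j+|\alpha|)$-form of odd degree and norm at most $1$. Lemma 11 therefore gives an estimate $\hat B$ with $\|\hat B-B\|\le\theta$. Let $U_j$ be spanned by the left singular vectors of $\hat B$ with singular value above $2\theta$. The nuclear norm of $B$ is at most $1$, so Weyl's inequality gives $\dim U_j\le1/\theta$.

Let $E_j$ be the projection onto the orthogonal complement of $U_j$ in $U_{j-1}\otimes\mathbb R^d$. For a unit vector $e$ in that complement, (1) gives
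$$\gamma\int\langle e,\xi\rangle^2d\nu\le\Big\|\int\langle e,\xi\rangle^2\chi\,d\mu\Big\|\le\|B^\top e\|\le3\theta .$$
By Cauchy–Schwarz, every $\varphi\in L^2(\nu)$ then satisfies
$$\Big\|\int\varphi\,E_j\zeta^{\otimes j}d\nu\Big\|^2\le\frac{3\theta}\gamma\int\varphi^2d\nu .$$
Summing over the coordinates $\varphi$ of $\rho\,\zeta^{\otimes(m-j)}$ yields
$$\Big\|(E_j\otimes I)\int\rho\,\zeta^{\otimes m}d\nu\Big\|^2\le\frac{3\theta}\gamma=\frac{\eta^2}m .$$
The $m$ projections $E_j\otimes I$ are mutually orthogonal and sum to the projection onto $U_m^\perp$. So the basis of $U_m$ has the required property. ∎

*Proof of Lemma 14.* Let $S$ be the symmetric tensor of $P$. One trial draws independent standard Gaussians $g_1,\dots,g_{m-1}$ and outputs the direction of $Y=S(g_1,\dots,g_{m-1},\cdot)$, if $Y\ne0$. By polarization, this costs $d2^m$ evaluations of $P$.

Fix a target $t$ and make it the first basis vector. Let $b_j$ be the sum of squares of the entries of $S$ with exactly $j$ indices different from $1$. Then $\sum b_j\le1$ and $b_0\ge e^{-2\delta^2m}$.

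We first analyze a trial under the tilted law $g_i\sim\mathcal N(0,I+\frac12tt^\top)$. By the symmetry of $S$,
$$\mathbb EY_1^2=\sum_j\big(1-\tfrac jm\big)b_j\big(\tfrac32\big)^{m-j-1},\qquad\mathbb E\|Y-Y_1t\|^2=\sum_j\tfrac jm\,b_j\big(\tfrac32\big)^{m-j}.$$
Let $\bar\jmath$ be the mean of $j$ under weights proportional to $b_j(2/3)^j$. Jensen's inequality gives
$$(3/2)^{\bar\jmath}\le\frac{\sum b_j}{\sum b_j(2/3)^j}\le\frac1{b_0},$$
so $\bar\jmath/m\le5\delta^2$. Hence
$$\frac{\mathbb E\|Y-Y_1t\|^2}{\mathbb EY_1^2}=\frac32\cdot\frac{\bar\jmath/m}{1-\bar\jmath/m}\le8\delta^2 .$$

Let $\mathcal G$ be the event $\|Y-Y_1t\|<4\delta|Y_1|$. Then
$$\tfrac12\mathbb EY_1^2\le\mathbb E\Big[Y_1^2-\frac{\|Y-Y_1t\|^2}{16\delta^2}\Big]\le\mathbb E[Y_1^2\mathbf 1_{\mathcal G}]\le\sqrt{\mathbb EY_1^4\cdot\Pr\mathcal G}.$$
Gaussian hypercontractivity in degree $m-1$ states that $\mathbb EY_1^4\le9^{m-1}(\mathbb EY_1^2)^2$. So $\mathcal G$ has tilted probability at least $9^{-m}$.

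The likelihood ratio of one tilted $g_i$ has second moment $2/\sqrt3$ under the standard law. By Cauchy–Schwarz, an actual trial lands in $\mathcal G$ with probability at least $81^{-m}(\sqrt3/2)^m\ge100^{-m}$.

The set of targets has a $\delta$-net consisting of at most $(3/\delta)^d$ targets. After $\lceil100^m(d\ln(3/\delta)+\ln(1/\beta))\rceil$ trials, with probability $1-\beta$ every net point is within sine distance $4\delta$ of an output. The triangle inequality finishes the proof. ∎

## Appendix B. Omitted Proof of Section 4.2

The argument is a circular version of the comparison between Wasserstein and sliced Wasserstein distances for atomic measures (Doss et al., 2023).

*Proof of Lemma 16.* Draw independent standard Gaussians $x_1,x_2$. Let $Z_w=\langle w,x_1\rangle+i\langle w,x_2\rangle$ and $\alpha(w)=\arg Z_w\in\mathbb R/2\pi\mathbb Z$. We first show that, for distinct unit vectors $w,w'$ and $\delta>0$,
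$$\Pr\{\operatorname{dist}(\alpha(w),\alpha(w'))\le\delta\|w-w'\|\}\le4\delta.\tag{6}$$

Let $\theta$ be the angle between them. Then $Z_{w'}/Z_w=\cos\theta+Q\sin\theta$, where $Q$ is a ratio of independent complex Gaussians. Its argument is uniform and independent of $|Q|$, and $\mathbb E|Q|^{-1}=\pi/2$.

If $\theta\ge\pi/2$, the distance in (6) is at least $|\arg Q|$, so the probability is at most $2\delta/\pi$. If $\theta<\pi/2$, the distance is at least
$$\frac{|\operatorname{Im}Q|\sin\theta}{1+|Q|}\ge\frac{\|w-w'\|}{\sqrt2}\cdot\frac{|\sin\arg Q|}{1+|Q|^{-1}}.$$
Since $\Pr\{|\sin\arg Q|\le a\}\le a$, the probability is at most $\sqrt2\delta(1+\pi/2)\le4\delta$. This proves (6).

Let $g(t)=(f_\mu-f_{\mu'})(x_1\cos t+x_2\sin t)$, and take $\delta=1/(8s^2)$. By (6), a union bound and Markov's inequality, we can fix $x_1,x_2$ such that $\alpha^{-1}$ is $8s^2$-Lipschitz on $\alpha(X)$ and
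$$\int_0^{2\pi}|g|\le4\pi\|f_\mu-f_{\mu'}\|_1 .$$

Put $\sigma=\mu+\bar\mu'$ and $\sigma'=\mu'+\bar\mu$. The function $\operatorname{sgn}\cos(t-\alpha(w))$ jumps by $+2$ at $\alpha(w)-\pi/2$ and by $-2$ at $\alpha(-w)-\pi/2$. So the distributional derivative of $g$ is twice the image of $\sigma-\sigma'$ under $\alpha-\pi/2$.

Any $1$-Lipschitz $\varphi$ on $X$ transfers under this map, and extends, to an $8s^2$-Lipschitz function on the circle. Integration by parts gives
$$\int\varphi\,d(\sigma-\sigma')\le4s^2\int_0^{2\pi}|g|\le16\pi s^2\|f_\mu-f_{\mu'}\|_1=:E .$$

By Kantorovich duality, there is a transport plan from $\sigma$ to $\sigma'$ of cost at most $E$. Split it according to the two summands of $\sigma$ and the two of $\sigma'$. It moves at most $E/\Delta$ mass from $\mu$ to $\bar\mu$, so it matches at least $1-E/\Delta$ of $\mu$ with $\mu'$. Matching the remainder arbitrarily gives $W_1(\mu,\mu')\le E+2E/\Delta\le4E/\Delta$. ∎
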